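# The Critical Kernel Width of Iterative RELIEF: Explicit Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun proved that the I-RELIEF feature weighting algorithm converges to one solution from every starting point once its kernel width exceeds some unspecified value. We determine the smallest such value. For an arbitrary dataset with diameter $D$ and margin $g>0$, it is at most $D^2/g$, and this bound is optimal in the worst case up to a factor of 8. For $N$ samples with $p$ independent irrelevant features, over a broad range of $p$ and of class proportions, it has order $\sqrt p/\log N$, and we find the exact leading constant. Just above this threshold, I-RELIEF is a global contraction. At every width below a narrow transition window, each sample of the largest class creates its own spurious fixed point, which puts almost no weight on the relevant features. We also prove convergence far below the threshold for starting points chosen independently of the irrelevant features. With the standard initialization and $p\le N/\log N$, a constant width suffices.

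**Keywords:** Feature weighting, RELIEF, kernel width, fixed point iteration, hubness, phase transition.

## I. Introduction

Feature weighting is most useful when a few informative measurements are hidden among many irrelevant ones. RELIEF [2] and RELIEF-F [3] score features by comparing each sample with its nearest neighbors inside and outside its class. Irrelevant features distort these neighborhoods. Sun's I-RELIEF [1] therefore recomputes soft neighborhoods under the current weights, using an exponential kernel of width $\sigma$.

The main guarantee for I-RELIEF is [1, Theorem 2]: there is a $\bar\sigma$ such that, for every $\sigma>\bar\sigma$, the iteration converges to the same limit from all initial weights. We call the infimum of such $\bar\sigma$ the *critical width* $\sigma_c$ of the dataset. The argument in [1] lets $\sigma\to\infty$ and, as its author notes, gives no bound on $\sigma_c$. Such a bound matters, because a very wide kernel discards the local information that the algorithm was designed to use. The experiments in [1], run from uniform and random initial weights, suggest that a constant width is enough.

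To our knowledge, later work has not determined $\sigma_c$. The convergence theorem for the local learning algorithm of [4] also assumes a sufficiently large width. Entropy-regularized variants are developed in [5]. Statistical guarantees for stationary points of other kernel objectives are proved in [6], [7]. Wang [8] gives a sharp spectral contraction condition for affine softmax maps on products of simplices, a class that does not include the normalized I-RELIEF update.

In Section II, we express I-RELIEF through a potential function and bound $\sigma_c$ for arbitrary data. In Section III, we locate $\sigma_c$ when independent irrelevant features are appended to a dataset, an idealization of the controlled experiments in [1]. Section IV proves convergence below $\sigma_c$. Section V discusses computational cost, and Section VI concludes.

### A. Main Contributions

- **An explicit width for arbitrary data.** Theorem 1 gives a computable bound on $\sigma_c$, optimal in the worst case up to a constant, and an explicit convergence rate.
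- **The exact critical width.** Theorem 2, our main result, determines $\sigma_c$ to relative error $O(\log\log N/\log N)$ in the presence of many irrelevant features. It also shows that uniqueness fails at all smaller widths.
- **Convergence beyond the range of the original theorem.** Theorem 3 proves linear convergence at widths smaller than $\sigma_c$ by a power of $N$, where the conclusion of [1, Theorem 2] is false.

All three results concern the unmodified algorithm. They cover both the binary version and the multiclass version in which every sample from another class is a miss (I-RELIEF-2 in [1]).

Several ideas come from elsewhere. Central samples are known to become *hubs*, that is, nearest neighbors of many other samples [9]. Here the learned weights create a hub, and the hub reinforces those weights. This resembles the retrieval of one pattern in a modern Hopfield network [10]. The proofs use Hoeffding's decomposition [11] and a counting argument of Halász–Montgomery type [12]. Section IV adapts the leave-one-out method of [13], [14].

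## II. Optimization Approach to I-RELIEF

### A. Algorithm

Let $\{(x_n,y_n)\}_{n=1}^N$, with $x_n\in\mathbb R^I$, contain at least two classes, each with at least two samples. The misses and hits of sample $n$ are
$$\mathcal M_n=\{i:y_i\ne y_n\},\qquad \mathcal H_n=\{i\ne n:y_i=y_n\}.$$
Write $d_{ni}=|x_n-x_i|$ for the coordinatewise absolute difference. Norms are Euclidean or spectral, and $v^+$ is the coordinatewise positive part. Put
$$\mathcal W=\{w\ge0:\|w\|=1\},\qquad \mathcal B=\{w\ge0:\|w\|\le1\},\qquad \Pi(v)=v^+/\|v^+\|.$$

For $u\in\mathbb R^I$, let $P_n$ and $Q_n$ be the probability distributions proportional to $e^{-u^Td_{ni}}$ on $\{i\ne n\}$ and on $\mathcal M_n$, respectively. Let $\gamma_n=P_n(\mathcal H_n)$. Let $\bar m_n$ and $\bar h_n$ be the conditional means of $d_{ni}$ under $P_n$, given a miss and given a hit. I-RELIEF [1, Eq. (12)] is the iteration $w^{(t+1)}=T(w^{(t)})$, where
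$$T(w)=\Pi(\nu(w/\sigma)),\qquad \nu(u)=\frac1N\sum_n\gamma_n(\bar m_n-\bar h_n).\tag{1}$$

Consider the potential
$$\Phi(u)=\frac1N\sum_n\Big(\log\sum_{i\ne n}e^{-u^Td_{ni}}-\log\sum_{i\in\mathcal M_n}e^{-u^Td_{ni}}\Big).\tag{2}$$
Since $\mathbb E_{P_n}d_{ni}=\gamma_n\bar h_n+(1-\gamma_n)\bar m_n$, differentiation gives
$$\nabla\Phi=\nu,\qquad \nabla^2\Phi=\frac1N\sum_n\big(\operatorname{Cov}_{P_n}d_{ni}-\operatorname{Cov}_{Q_n}d_{ni}\big).\tag{3}$$
Thus (1) has the form of a generalized power method [15], although $\Phi$ need not be convex. The potential averages $-\log(1-\gamma_n)$, whereas neighbourhood components analysis [16] uses $\gamma_n$ or $\log\gamma_n$.

### B. Convergence Analysis

Define the *margin* $g=\|\nu(0)^+\|$ and the diameter $D=\max_{n,i}\|x_n-x_i\|$. The condition $g>0$ says that the update is defined at infinite width, which the argument in [1] presupposes.

For nonzero $v,v'$ with unit directions $\hat v,\hat v'$, we have
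$$\|v-v'\|^2=(\|v\|-\|v'\|)^2+\|v\|\|v'\|\|\hat v-\hat v'\|^2.$$
Taking positive parts is nonexpansive, so
$$\|\Pi(v)-\Pi(v')\|\le\frac{\|v-v'\|}{\min(\|v^+\|,\|v'^+\|)}.\tag{4}$$

**Lemma 1.** *Let $\mathcal K\subseteq\mathcal B$ be convex and contain $0$. Suppose that $\|\nabla^2\Phi(w/\sigma)\|\le L<\sigma g$ on $\mathcal K$. Then $\|\nu(w/\sigma)^+\|\ge g-L/\sigma$ on $\mathcal K$, and $T$ is Lipschitz on $\mathcal K$ with constant $L/(\sigma g-L)$.*

*Proof.* By (3), the map $w\mapsto\nu(w/\sigma)$ is $(L/\sigma)$-Lipschitz on $\mathcal K$. Comparison with $w=0$ gives the first claim, and (4) gives the second. ∎

**Theorem 1.** *If $g>0$ and $\sigma>D^2/g$, then $T$ has a unique fixed point $w^*$, and for all $w^{(0)}\in\mathcal B$,*
$$\|w^{(t)}-w^*\|\le\Big(\frac{D^2}{2\sigma g-D^2}\Big)^t\|w^{(0)}-w^*\|.$$
*For any $c<1/8$, uniqueness can fail if $D^2/g$ is replaced by $cD^2/g$.*

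*Proof.* Two nonnegative vectors of norm at most $D$ are at distance at most $\sqrt2D$. A variable with range $r$ has variance at most $r^2/4$. Hence each covariance matrix in (3) has its eigenvalues in $[0,D^2/2]$, and $\|\nabla^2\Phi\|\le D^2/2$. Lemma 1 and Banach's fixed point theorem give the first statement.

For the second, fix $0<\varepsilon\le1$. Let one class contain $M$ copies each of $(0,0,0)$ and $(1,1,0)$. Let the other contain $M$ copies each of $(1,0,\varepsilon)$ and $(0,1,\varepsilon)$. Then $D^2=2$ and $g=\varepsilon(2M-1)/(4M-1)$. At $w=(\alpha,\alpha,\sqrt{1-2\alpha^2})$, the vector $\nu(w/\sigma)$ is a positive multiple of $(\varphi,\varphi,\varepsilon)$, where
$$\varphi=\tfrac12\tanh\Big(\frac\alpha\sigma-\frac12\log\frac M{M-1}\Big).$$
So $T$ acts by $\alpha\mapsto\varphi^+/\sqrt{2(\varphi^+)^2+\varepsilon^2}$. This map fixes $0$ and takes values below $1/\sqrt2$. Its pointwise limit as $M\to\infty$ has slope $1/(2\sigma\varepsilon)$ at $0$. For fixed $\sigma<1/(2\varepsilon)$ and large $M$, the intermediate value theorem therefore gives a second fixed point. Finally, $D^2/(8g)\to1/(2\varepsilon)$. ∎

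## III. The Critical Width in the Presence of Irrelevant Features

With $p$ bounded irrelevant features and a margin of constant order, Theorem 1 gives $\sigma_c=O(p)$. We now find the actual value.

### A. Model and Main Result

Fix $K\ge2$ and $0<\eta\le1$, and let $N\to\infty$. There are $I=s+p$ features. Subscripts "rel" and "irr" denote projection onto the first $s$ and the last $p$ coordinates.

**(A1)** The labels and the $s\le K$ relevant features are deterministic. The relevant features take values in $[0,1]$ and by themselves have margin at least $1/K$. The class proportions satisfy $\pi_1\ge\dots\ge\pi_k\ge1/K$. We write $\Delta=\pi_1-\pi_k$.

**(A2)** The irrelevant entries $z_{nj}$ are independent, and $z_{nj}$ has law $\mu_j$. For independent $Z_j,Z_j'\sim\mu_j$, the sub-Gaussian norm of $Z_j-\mathbb EZ_j$ is at most $K$. Define
$$\phi_j(x)=\mathbb E|Z_j-Z'_j|-\mathbb E|x-Z_j|,\qquad \kappa^2=\frac1p\sum_j\mathbb E\big[(\phi_j(Z_j)^+)^2\big].$$
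We assume $\kappa\ge1/K$.

**(A3)** We have $p\ge N^\eta$ and $G:=p^{-1/2}+\Delta N^{-1/2}\ge N^{\eta-1}$.

The function $\phi_j$ measures how central a value is. Standard Gaussian and uniform features satisfy (A2) for suitable $K$. For the uniform law on $[0,1]$, we have $\phi_j(x)=\frac1{12}-(x-\frac12)^2$ and $\kappa^2=1/(270\sqrt3)$.

The second inequality in (A3) holds for any class proportions if $p\le N^{2-2\eta}$. It holds for arbitrarily large $p$ if $\Delta\ge N^{\eta-1/2}$.

Let $q_*$ be the positive root of
$$\Delta q_*+q_*^2=G.\tag{5}$$
For large $N$, (A3) implies $\frac12N^{-1/2}\le q_*\le1$.

**Theorem 2.** *Assume (A1)–(A3). There is an absolute constant $A$ such that, with*
$$\sigma_\pm=\frac{\kappa\sqrt p}{\log(Nq_*)\mp A\log\log N},$$
*the following statements hold simultaneously with probability $1-o(1)$.*

*(a) For every $\sigma\ge\sigma_+$, the map $T$ is a contraction of $\mathcal B$ with contraction factor $o(1)$.*

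*(b) For every $0<\sigma\le\sigma_-$, the map $T$ has at least $\pi_1N$ distinct fixed points satisfying $\|w_{\rm rel}\|=o(1)$. If also $\sigma\ge\sqrt p/\log^2N$, these fixed points are attracting.*

*In particular,*
$$\sigma_c=\frac{\kappa\sqrt p}{\log(Nq_*)+O(\log\log N)}.$$

For $p=N^{\alpha+o(1)}$ with $\alpha>0$, this gives the following values.

| Class proportions | Range | Limit in probability of $\sigma_c\log N/(\kappa\sqrt p)$ |
|---|---|---|
| $\Delta$ bounded away from $0$ | $\alpha\le1$ | $2/(2-\alpha)$ |
| $\Delta$ bounded away from $0$ | $\alpha\ge1$ | $2$ |
| $\Delta=O(N^{-1/2})$ | $\alpha<2$ | $4/(4-\alpha)$ |

The formula has a simple interpretation. By emphasizing the features on which one sample is central, the weights can give that sample a relative kernel mass of about $q=e^{\kappa\sqrt p/\sigma}/N$. For $q\le1$, this hub contributes a vector of size about $\sqrt p(\Delta q+q^2)$ to the update. The margin is of order $\sqrt p\,G$, and (5) equates the two.

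### B. Reduction to a Few Hubs

In all remaining proofs, **we divide every feature by $\sqrt p$**, and $\nu,\Phi,g$ refer to the rescaled data. With $\beta=\sqrt p/\sigma$, the original iteration is $T(w)=\Pi(\nu(\beta w))$. Lemma 1 applies with $1/\beta$ in place of $\sigma$.

Constants $C,c>0$ depend only on $K$ and $\eta$, and $N$ is large. We write $X\asymp Y$ for $cY\le X\le CY$. We write $X\lesssim Y$ if $X\le C(\log N)^jY$ for an absolute constant $j$. Put
$$\delta=\sqrt{(\log N)/p},\qquad \rho^2=1/p+1/N.$$
By (A3), $\delta$, $\rho$ and $G$ are bounded by a negative power of $N$, and
$$\rho^2\le2N^{-\eta/2}G.\tag{6}$$

Define the symmetric functions
$$\psi_j(x,x')=\mathbb E|Z_j-Z'_j|-|x-x'|-\phi_j(x)-\phi_j(x').$$
Then $\mathbb E\phi_j(Z_j)=0$, and $\mathbb E\psi_j(x,Z_j)=0$ for every $x$. Let $a_i$ and $b_{ni}=b_{in}$ be the vectors that vanish on the relevant coordinates and have irrelevant coordinates $\phi_j(z_{ij})/\sqrt p$ and $\psi_j(z_{nj},z_{ij})/\sqrt p$. Put
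$$e_{ni}=b_{ni}-(d_{ni})_{\rm rel},\qquad \xi_{ni}=a_i+e_{ni}.$$
Note that $\|(d_{ni})_{\rm rel}\|\le\sqrt{s/p}$. The vector $\xi_{ni}+d_{ni}$ does not depend on $i$. We may therefore replace $-d_{ni}$ by $\xi_{ni}$ in $P_n$, $Q_n$, (2) and (3). In particular,
$$\nu=\frac1N\sum_n\big(\mathbb E_{P_n}\xi_{ni}-\mathbb E_{Q_n}\xi_{ni}\big).\tag{7}$$

The class proportions enter through $o_y=\pi_y/(1-\pi_y)$ and $\lambda_y=1-\sum_{y'\ne y}o_{y'}$. The difference $\lambda_y-o_y$ is constant in $y$, and $\sum_y\pi_y\lambda_y=0$. Hence $\lambda_y=\sum_{y'}\pi_{y'}(o_y-o_{y'})$, which gives
$$|\lambda_y|\le C\Delta,\qquad \lambda_1\ge c\Delta.\tag{8}$$

Two lemmas are needed. The first collects the probabilistic estimates and is proved in the Appendix. Let $\mathcal F$ be the family consisting of all $a_i$ and all $b_{ni}$ with $n<i$.

**Lemma 2.** *With probability $1-o(1)$, the following hold.*

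*(E1) Members of $\mathcal F$ have norm at most $C$, and distinct members have inner product $O(\delta)$.*

*(E2) For every $h$, we have $\|a_h^+\|=\kappa+O(\delta)$. The inner product of $a_h^+$ with every member of $\mathcal F$ other than $a_h$ is $O(\delta)$.*

*(E3) For all $v$ and $n$, we have $\frac1N\sum_i(v^Ta_i)^2+\frac1N\sum_{i\ne n}(v^Te_{ni})^2\le C\rho^2\|v\|^2$.*

*(E4) We have $cG\le g\le\|\nu(0)\|\le CG$.*

*(E5) If $u_{\rm irr}=0$ and $\|u\|\le\sqrt p$, then $\|\nu(u)_{\rm irr}\|\le C/\sqrt N$.*

We work on this event from now on. For a set $J$ of samples, define
$$q_y(u)=\frac1N\sum_{i\in J,\ y_i=y}e^{u^Ta_i},\qquad q=\sum_yq_y,$$
$$\Psi_J(u)=\log(1+q)-\sum_y\pi_y\log(1-\pi_y+q-q_y).$$
As a function of $(q_1,\dots,q_k)\ge0$, the last expression has bounded second derivatives, and its gradient at zero is $(\lambda_y)_y$. Also, $\|\nabla q_y\|$ and $\|\nabla^2q_y\|$ are at most $Cq$. The chain rule and (8) give
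$$\|\nabla^2\Psi_J(u)\|\le C(\Delta q+q^2).\tag{9}$$

**Lemma 3.** *Let $\|u\|\le\log^2N$ and $|J|\le\log^3N$. Suppose that $|u^Ta_n|\le1$ and $|u^Tb_{ni}|\le1$ for all $n\notin J$ and $i\ne n$. Then, with $\tau=\min(1,q(u))$,*
$$\|\nabla^2\Phi(u)-\nabla^2\Psi_J(u)\|\lesssim\tau\rho+\rho^2.$$

*Proof.* For $V\subseteq[N]=\{1,\dots,N\}$, put
$$S_n(V)=\frac1N\sum_{i\in V\setminus\{n\}}e^{u^T\xi_{ni}},\qquad S(V)=\frac{|V|}N+\frac1N\sum_{i\in J\cap V}e^{u^Ta_i}.$$
Then $\Phi$ is the average over $n$ of $\log S_n([N])-\log S_n(\mathcal M_n)$. The function $\Psi_J$ is the same average with $S$ in place of $S_n$.

Fix a unit vector $v$. We compare second derivatives in the direction $v$. All these derivatives are bounded, so the terms with $n\in J$ contribute at most $C|J|/N\lesssim\rho^2$.

Now fix $n\notin J$ and $V\in\{[N],\mathcal M_n\}$, and suppress $V$ from the notation. Define
$$\zeta_n=\rho+\sum_{i\in J}\big(|u^Te_{ni}|+|v^Te_{ni}|\big).$$
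By (E3), the symmetry $e_{ni}=e_{in}$ and Cauchy–Schwarz,
$$\frac1N\sum_{n\notin J}\zeta_n\lesssim\rho.\tag{10}$$

The hypotheses give $|u^Te_{ni}|\le2$ for all $i\ne n$, and $|u^T\xi_{ni}|\le3$ if also $i\notin J$. Since $|V|\ge N/K$, it follows that $S_n\asymp S\ge c$. Moreover, by (E3),
$$|S_n-S|\le\frac{|J|+1}N+\frac CN\sum_{i\ne n}|u^T\xi_{ni}|+\frac CN\sum_{i\in J\cap V}e^{u^Ta_i}|u^Te_{ni}|\lesssim S\zeta_n.$$

Let $P(i)=e^{u^T\xi_{ni}}/(NS_n)$. For $i\notin J$, we have $P(i)\le C/N$. For $i\in J\cap V$, put $\theta_i=e^{u^Ta_i}/(NS)$. Then $P(i)/\theta_i=e^{u^Te_{ni}}S/S_n$, so
$$P(i)\le C\theta_i,\qquad |P(i)-\theta_i|\lesssim\theta_i\zeta_n,\qquad \sum_{i\in J\cap V}\theta_i\le C\tau.$$

For $\ell=1,2$, consider the moments
$$M_\ell=\sum_{i\in V\setminus\{n\}}P(i)(v^T\xi_{ni})^\ell,\qquad M'_\ell=\sum_{i\in J\cap V}\theta_i(v^Ta_i)^\ell.$$
By (E3), the indices outside $J$ contribute at most $C\rho^\ell$ in absolute value to $M_\ell$. The preceding estimates therefore give
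$$|M_\ell-M'_\ell|\lesssim\tau\zeta_n+\rho^\ell,\qquad |M_1|+|M_1'|\le C(\tau+\rho).$$
The second derivatives of $\log S_n$ and $\log S$ are $M_2-M_1^2$ and $M_2'-M_1'^2$. Their difference is, in absolute value,
$$\lesssim\tau\zeta_n+\rho^2+(\tau\zeta_n+\rho)(\tau+\rho)\lesssim\tau\zeta_n+\rho^2,$$
because $\rho\le\zeta_n$. Averaging by (10) completes the proof. ∎

### C. Convergence Above the Threshold

*Proof of Theorem 2(a).* The condition $\sigma\ge\sigma_+$ reads $e^{\kappa\beta}/N\le q_*\log^{-A}N$. In particular, $\beta\le C\log N$.

Fix $u=\beta w$ with $w\in\mathcal B$. Suppose that $r$ members $f$ of $\mathcal F$ satisfy $|u^Tf|>1$. Adding them with the signs of $u^Tf$ and using (E1), we obtain
$$r^2\le\beta^2\Big\|\sum\pm f\Big\|^2\le C\beta^2(r+r^2\delta).$$
Since $\beta^2\delta=o(1)$, this yields $r\le C\beta^2$. Let $J$ contain all sample indices that occur in these $r$ members. Then $u$ and $J$ satisfy the hypotheses of Lemma 3.

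Because $u\ge0$, (E2) gives $u^Ta_i\le\beta\|a_i^+\|\le\kappa\beta+o(1)$. Hence $q(u)\lesssim q_*\log^{-A}N$. We now combine Lemma 3, (9), the inequality $\tau\rho\le q^2+\rho^2$, (5) and (6):
$$\|\nabla^2\Phi(u)\|\lesssim\Delta q+q^2+\rho^2\lesssim G\log^{-A}N.$$
By (E4), Lemma 1 applies on $\mathcal B$ with $\beta L/g\lesssim\log^{-A}N$. The hidden logarithmic exponent does not depend on $A$. Choose $A\ge4$ larger than this exponent. The contraction factor $\beta L/(g-\beta L)$ is then $o(1)$. ∎

### D. Spurious Solutions Below the Threshold

*Proof of Theorem 2(b).* For each sample $h$ of class 1, put $\omega_h=\Pi(a_h)$. By (E2), $\omega_h^Ta_h=\kappa+o(1)$, whereas $\omega_{h'}^Ta_h=o(1)$ for $h'\ne h$. These $\pi_1N$ vectors are therefore separated by a constant distance. They vanish on the relevant coordinates, so it suffices to find a fixed point within $o(1)$ of each.

*Case 1: $\beta\le\log^2N$.* Put
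$$\bar\tau=\min(1,e^{\kappa\beta}/N),\qquad F=\Delta\bar\tau+\bar\tau^2.$$
Since $\sigma\le\sigma_-$, we have $e^{\kappa\beta}/N\ge q_*\log^AN$. Thus
$$F\ge\min(1,G\log^AN)=G\log^AN.\tag{11}$$

For $J=\{h\}$, differentiation gives $\nabla\Psi_J=f(q)a_h$, where
$$f(q)=\frac q{1+q}\Big(\lambda_1+\sum_{y\ne1}\frac{\pi_y^2\,q}{(1-\pi_y)(1-\pi_y+q)}\Big).$$
By (8), $f(q)\asymp\Delta\min(1,q)+\min(1,q)^2$. The logarithm of each of the two factors has derivative in $[0,1]$ with respect to $\log q$. Hence $0\le qf'(q)/f(q)\le2$.

Consider the closed convex set
$$\mathcal U=\{w\in\mathcal B:\|w-\omega_h\|\le\log^{-3}N\}.$$
Take $u=\beta'w$ with $w\in\mathcal U$ and $0\le\beta'\le\beta$. By (E1) and (E2), $u^Ta_h=\kappa\beta'+o(1)$, and the inner product of $u$ with every other member of $\mathcal F$ is $o(1)$. So Lemma 3 applies with $J=\{h\}$ and $\tau\le2\bar\tau$. By (6) and (11), the remainder $R=\nu-\nabla\Psi_J$ satisfies
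$$\|\nabla R(u)\|\lesssim\sqrt F\rho+\rho^2\lesssim N^{-\eta/4}F.$$
By (E4), $\|R(0)\|\le CG+C/N\le CG$. Integration along the segment from $0$ to $\beta w$ gives $\|R(\beta w)\|\le CF\log^{-A}N$.

On $\mathcal U$, we have $f(q(\beta w))\asymp F$. Since $\Pi$ is invariant under positive scaling,
$$T(w)=\Pi(a_h+E(w)),\qquad E(w)=\frac{R(\beta w)}{f(q(\beta w))}.$$
The estimates above give $\|E\|\le C\log^{-A}N$ and
$$\|\nabla E\|\le C\beta\big(\|\nabla R(\beta w)\|/F+\|E\|\big)=o(1).$$
Now use (4), $\|a_h^+\|\ge c$ and $A\ge4$. They show that $T$ maps $\mathcal U$ to within $C\log^{-4}N$ of $\omega_h$ and has Lipschitz constant $o(1)$ on $\mathcal U$. Banach's theorem gives an attracting fixed point in $\mathcal U$.

*Case 2: $\beta>\log^2N$.* Here we find a local maximum of the potential. Define
$$\Gamma(w)=\frac1N\sum_n\Big(\max_{i\ne n}w^T\xi_{ni}-\max_{i\in\mathcal M_n}w^T\xi_{ni}\Big).$$
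Each log-sum-exp exceeds its largest exponent by an amount in $[0,\log N]$. Hence
$$|\Phi(\beta w)/\beta-\Gamma(w)|\le1/\log N.\tag{12}$$

Let $\mathcal V=\{w\in\mathcal W:\|w-\omega_h\|\le\log^{-1/4}N\}$. On $\mathcal V$, (E1) and (E2) give $w^T\xi_{nh}=\kappa+o(1)$, and $w^T\xi_{ni}=o(1)$ for $i\ne h$.

If $y_n\ne1$, both maxima in $\Gamma$ are attained at $h$, and they cancel. If $y_n=1$ and $n\ne h$, the first maximum equals $w^Ta_h+w^Te_{nh}$. The second is at least the mean over $\mathcal M_n$, which is at least $-C\rho$ by (E3). At $w=\omega_h$, the second maximum is at most $C\delta$. The term $n=h$ contributes $O(1/N)$. Using (E3) to average $w^Te_{nh}$, we obtain
$$\Gamma(w)\le\pi_1w^Ta_h+C\rho\quad(w\in\mathcal V),\qquad \Gamma(\omega_h)\ge\pi_1\|a_h^+\|-C(\delta+\rho).\tag{13}$$
For $w\in\mathcal W$, we also have
$$w^Ta_h\le w^Ta_h^+=\|a_h^+\|\big(1-\tfrac12\|w-\omega_h\|^2\big).\tag{14}$$

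Let $w$ maximize $\Phi(\beta\,\cdot)$ on the compact set $\mathcal V$. By (12), $\Gamma(w)\ge\Gamma(\omega_h)-2/\log N$. Then (13) and (14) give $\|w-\omega_h\|^2\le C/\log N$. The distance constraint defining $\mathcal V$ is therefore inactive, and $w$ is a local maximizer on $\mathcal W$.

Write $\nu=\nu(\beta w)$ and $\Lambda=w^T\nu$. The point $w$ locally maximizes $v\mapsto\Phi(\beta v/\|v\|)$ on the nonnegative orthant, and the gradient there is $\beta(\nu-\Lambda w)$. Thus $\nu_j=\Lambda w_j$ if $w_j>0$, and $\nu_j\le0$ if $w_j=0$.

It remains to check that $\Lambda>0$. The difference between $\log\sum_{i\ne n}e^{\beta w^T\xi_{ni}}$ and $\beta\,\mathbb E_{P_n}w^T\xi_{ni}$ is the entropy of $P_n$, which is at most $\log N$. Also, the mean under $Q_n$ is at most the maximum over $\mathcal M_n$. By (7), $\Lambda\ge\Gamma(w)-1/\log N>0$. Therefore $\nu^+=\Lambda w$ and $T(w)=w$. ∎

## IV. Convergence Below the Critical Width

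The spurious solutions are aligned with the noise in one particular sample. We now show that an iteration started independently of the noise avoids such alignment, even at much smaller widths.

**Theorem 3.** *Assume (A1)–(A3). There is a constant $C_0=C_0(K,\eta)$ with the following property. Choose $w^{(0)}\in\mathcal B$ and $\sigma$ independently of the irrelevant features. Put $m=\min\{1,\|w^{(0)}_{\rm irr}\|+\sqrt{p/N}\}$, and suppose that*
$$\sigma\ge C_0\Big(1+m\sqrt{\log N}+\frac p{N+\Delta\sqrt{Np}}\Big).\tag{15}$$
*Then, with probability $1-o(1)$, all iterates are defined and*
$$\|w^{(t)}-w^*\|\le2\cdot7^{-t}\quad(t\ge0),\qquad \|w^*_{\rm irr}\|\le C\sqrt{p/N}.$$
*The fixed point $w^*$ is determined by the data and $\sigma$, and does not depend on $w^{(0)}$.*

By (A3), the right side of (15) is smaller than $\sigma_c$ by a power of $N$. For the initialization $w^{(0)}=\mathbf 1/I$ of [1] and $p\le N/\log N$, it is bounded by a constant. In that range, I-RELIEF converges to a solution concentrated on the relevant features, although at least $\pi_1N$ spurious fixed points exist at the same width. This is consistent with the constant widths observed to work in [1].

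*Proof.* We condition on $w^{(0)}$ and $\sigma$. Constants other than $C_0$ do not depend on $C_0$. In the rescaled notation, (15) is
$$\beta\Big(p^{-1/2}+m\delta+\frac1{NG}\Big)\le\frac1{C_0}.\tag{16}$$

*Step 1: a region of contraction.* Define a seminorm and a closed convex set by
$$[w]=\max_{n\ne i}|w^T(a_i+b_{ni})|,\qquad \mathcal K=\{w\in\mathcal B:\beta[w]\le1\}.$$
By (E1), $[w]\le C\|w\|$. On $\mathcal K$, all exponents $\beta w^T\xi_{ni}$ are bounded, so $P_n(i)$ and $Q_n(i)$ are at most $C/N$. By (3) and (E3), $\|\nabla^2\Phi(\beta w)\|\le L:=C\rho^2$.

Since $\rho^2/G\le p^{-1/2}+1/(NG)$, (16) and (E4) give $\beta L\le g/8$ when $C_0$ is large. By Lemma 1, $\|\nu(\beta w)^+\|\ge7g/8$ on $\mathcal K$, and $T$ is $\frac17$-Lipschitz there.

If $w\in\mathcal K$, then $w_{\rm rel}\in\mathcal K$. Comparing these two points and applying (E5), we find
$$\|T(w)_{\rm irr}\|\le\frac{C/\sqrt N+(g/8)\|w_{\rm irr}\|}{7g/8}\le\tfrac17\|w_{\rm irr}\|+C\sqrt{p/N}.\tag{17}$$

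*Step 2: deleting two samples.* For $n\ne i$, let $T^{ni}$ be the I-RELIEF map of the dataset without samples $n$ and $i$. Where this map is undefined, set it equal to the identity.

On $\mathcal K$, the deletion changes each remaining distribution in (7) by at most $C/N$ in total variation. It also removes two bounded terms from the average. Thus $\nu$ changes by at most $C/N=o(g)$. By (4), for a suitable $\varepsilon=C/(NG)$,
$$\|T^{ni}(w)-T(w)\|\le\varepsilon/2\qquad(w\in\mathcal K).\tag{18}$$

Let $\hat w^{(t)}$ denote the iterates of $T^{ni}$ started at $w^{(0)}$. They are independent of the irrelevant entries of samples $n$ and $i$. By the sub-Gaussian Hoeffding inequality and a union bound, with probability $1-o(1)$,
$$|(\hat w^{(t)})^T(a_i+b_{ni})|\le C\delta\|\hat w^{(t)}_{\rm irr}\|\qquad\text{for all }n\ne i,\ t\le N.\tag{19}$$

*Step 3: induction.* We claim that, for all $t\le N$ and all deleted pairs,
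$$\|w^{(t)}-\hat w^{(t)}\|\le\varepsilon,\qquad \|w^{(t)}_{\rm irr}\|\le\|w^{(0)}_{\rm irr}\|+C_1\sqrt{p/N},\tag{20}$$
where $C_1$ is twice the last constant in (17). This holds at $t=0$.

Suppose it holds at $t$. Then $\|\hat w^{(t)}_{\rm irr}\|\le Cm+\varepsilon$. Applying (19) to each pair gives $[w^{(t)}]\le C(m\delta+\varepsilon)$. Moreover, $[\hat w^{(t)}]\le[w^{(t)}]+C\varepsilon$. By (16), with $C_0$ large, both $\beta[w^{(t)}]$ and $\beta[\hat w^{(t)}]$ are at most $1/2$. All these points therefore lie in $\mathcal K$. By (18),
$$\|w^{(t+1)}-\hat w^{(t+1)}\|\le\varepsilon/7+\varepsilon/2\le\varepsilon,$$
and (17) gives the second part of (20) at $t+1$.

*Step 4: all later iterations.* As long as the iterates through time $t$ lie in $\mathcal K$, we have $\|w^{(t+1)}-w^{(t)}\|\le2\cdot7^{-t}$. By (16), $\beta\le N$. The steps after time $N$ can therefore increase $\beta[w^{(t)}]$ by at most $CN7^{-N}<1/2$ in total. Since $\beta[w^{(N)}]\le1/2$, the sequence never leaves $\mathcal K$.

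It converges at the stated rate to a fixed point $w^*\in\mathcal K$. By contraction, this is the only fixed point in $\mathcal K$, and $\mathcal K$ does not depend on $w^{(0)}$. Applying (17) to $w^*$ bounds $\|w^*_{\rm irr}\|$. ∎

## V. Computational Complexity

One iteration costs $O(N^2I)$ operations. Computing $D$ and $g$ has the same cost, so the width in Theorem 1 can be certified before training. If $\sigma\ge2D^2/g$, or on the event of Theorem 3, accuracy $\varepsilon$ is reached in $O(N^2I\log(1/\varepsilon))$ operations.

## VI. Conclusion

We have replaced the unspecified width in the I-RELIEF convergence theorem by an explicit bound for arbitrary data with positive margin, and by an asymptotically exact value for data with many independent irrelevant features. Uniqueness is lost when a single sample can become a self-reinforcing hub. Starting points that are independent of the noise still lead to convergence at much smaller widths.

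Theorems 2 and 3 are asymptotic, and we have not tested them numerically. Three questions remain open:

1. What is $\sigma_c$ for nearly balanced classes with $p\ge N^{2-o(1)}$, or when $\kappa=0$, as for fair binary features? Our assumptions exclude these cases.
2. Is the sufficient condition (15) of optimal order?
3. How does the threshold change under correlated features or data-dependent feature scaling?

## VII. Appendix – Proof of Lemma 2

We use three standard results [17, Sections 2.6–2.8 and Theorem 4.4.5]. In each, the variables are independent and centered.

- If the $X_j$ have sub-Gaussian norms at most $C$, then $\sum_jc_jX_j$ has sub-Gaussian norm at most $C'\|(c_j)\|$ (Hoeffding).
- If the $X_j$ have sub-exponential norms at most $C$, then $\Pr(|p^{-1}\sum_{j\le p}X_j|>x)\le2e^{-cp\min(x,x^2)}$ (Bernstein).
- An $N\times p$ matrix whose entries have sub-Gaussian norms at most $C$ has spectral norm at most $C'(\sqrt N+\sqrt p)$, with probability at least $1-2e^{-N}$.

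The functions $\phi_j$ and $\psi_j(x,\cdot)$ are 2-Lipschitz and centered under $\mu_j$. By symmetrization, $\phi_j(Z_j)$ and $\psi_j(x,Z_j)$ have sub-Gaussian norms at most $C$, uniformly in $x$.

**(E1) and (E2).** Each squared norm or inner product in question is an average of $p$ independent terms. Each term is a product of two sub-Gaussian variables and so has bounded sub-exponential norm. By Bernstein's inequality and a union bound, all $O(N^4)$ averages are within $C\delta$ of their expectations with probability $1-o(1)$.

For two distinct members of $\mathcal F$, some sample index occurs in only one of them. Integrating over that sample first shows that their expected inner product is zero. Likewise, every member other than $a_h$ involves an index different from $h$, so its expected inner product with $a_h^+$ is zero. Finally, $\mathbb E\|a_h^+\|^2=\kappa^2\ge K^{-2}$.

**(E3).** Apply the matrix bound to the rows $\sqrt p\,a_i$. For each $n$, condition on sample $n$ and apply it to the rows $\sqrt p\,b_{ni}$, $i\ne n$. Take a union bound, and use $\|(d_{ni})_{\rm rel}\|^2\le s/p$.

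**(E4).** At $u=0$, the distributions in (7) are uniform. Collecting coefficients gives
$$\nu(0)_{\rm irr}=X+Y,\qquad X=\frac1N\sum_i\lambda_{y_i}a_i,$$
where $Y$ is a linear combination of the $b_{ni}$, $n<i$, with deterministic coefficients $O(N^{-2})$. The expected cross products vanish, so $\mathbb E\|Y\|^2\le CN^{-2}$. With probability $1-o(1)$, therefore, $\|Y\|\le(\log N)/N=o(G)$.

If $\Delta=0$, then $X=0$. Otherwise, write $X_j=\Delta U_j/\sqrt{Np}$. By (8), the $U_j$ are independent, centered and uniformly sub-Gaussian. Their variances satisfy $v_j\ge c\,\mathbb E\phi_j(Z_j)^2$. Hölder's inequality gives $v_j^3\le(\mathbb E|U_j|)^2\,\mathbb EU_j^4$, so
$$\mathbb E(U_j^+)^2\ge\tfrac14(\mathbb E|U_j|)^2\ge cv_j^3.$$
By Jensen's inequality, the average of $v_j^3$ is at least $c\kappa^6$. Chebyshev's inequality now gives $\|X^+\|\asymp\|X\|\asymp\Delta/\sqrt N$ with probability $1-o(1)$.

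By (A1), both $\|\nu(0)_{\rm rel}\|$ and $\|(\nu(0)_{\rm rel})^+\|$ are of order $p^{-1/2}$. Combining the two blocks proves (E4).

**(E5).** Fix $u$ with $u_{\rm irr}=0$ and $\|u\|\le\sqrt p$. Then $P_n$ and $Q_n$ are deterministic, with entries at most $C/N$. Conditionally on sample $n$, each irrelevant coordinate of $\mathbb E_{P_n}\xi_{ni}-\mathbb E_{Q_n}\xi_{ni}$ is a sum of independent centered terms. Its sub-Gaussian norm is at most $C/\sqrt{Np}$.

The same bound holds unconditionally and, by the triangle inequality, after averaging over $n$. Different coordinates are independent. Bernstein's inequality, applied to their squares, gives $\|\nu(u)_{\rm irr}\|\le C/\sqrt N$ except with probability $2e^{-p}$.

The ball of such $u$ has a $\sqrt{p/N}$-net of size at most $(3\sqrt N)^s$. Since $p\ge N^\eta$, a union bound covers this net. Moving $u$ to the nearest net point changes each exponent by at most $\sqrt{s/N}$. Hence each distribution changes by at most $C/\sqrt N$ in total variation. By (E1) and (7), $\nu$ changes by at most $C/\sqrt N$, which proves (E5). ∎

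## References

[1] Y. Sun, "Iterative RELIEF for feature weighting: Algorithms, theories, and applications," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 29, no. 6, 2007.

[2] K. Kira and L. A. Rendell, "A practical approach to feature selection," in *Proc. 9th International Conference on Machine Learning*, 1992.

[3] I. Kononenko, "Estimating attributes: Analysis and extensions of RELIEF," in *Proc. European Conference on Machine Learning*, 1994.

[4] Y. Sun, S. Todorovic, and S. Goodison, "Local-learning-based feature selection for high-dimensional data analysis," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 32, no. 9, 2010.

[5] R. Zhao, P. Hong, and J. S. Liu, "IMMIGRATE: A margin-based feature selection method with interaction terms," *Entropy*, vol. 22, no. 3, 291, 2020.

[6] K. Liu and F. Ruan, "A self-penalizing objective function for scalable interaction detection," arXiv:2011.12215.

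[7] F. Ruan, K. Liu, and M. I. Jordan, "Taming nonconvexity in kernel feature selection: Favorable properties of the Laplace kernel," arXiv:2106.09387.

[8] T. Wang, "Sharp spectral thresholds for logit fixed points," arXiv:2605.15651.

[9] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *Journal of Machine Learning Research*, vol. 11, 2010.

[10] H. Ramsauer et al., "Hopfield networks is all you need," in *Proc. International Conference on Learning Representations*, 2021.

[11] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, vol. 19, 1948.

[12] H. L. Montgomery, *Topics in Multiplicative Number Theory*. Springer, 1971.

[13] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM Journal on Optimization*, vol. 28, 2018.

[14] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution," *Foundations of Computational Mathematics*, vol. 20, 2020.

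[15] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *Journal of Machine Learning Research*, vol. 11, 2010.

[16] J. Goldberger, S. Roweis, G. Hinton, and R. Salakhutdinov, "Neighbourhood components analysis," in *Advances in Neural Information Processing Systems 17*, 2005.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
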